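# On the Optimal Depth of Small-size Graph Neural Networks for Packing and Covering Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are widely used to predict solutions of linear programs (LPs). Li et al. (NeurIPS 2024) showed that constant-width GNNs approximate packing and covering LPs of size $N$ within a factor $1+\epsilon$ using $\tilde O(\log^4(NA_{\max})/\epsilon^5)$ layers. In this work, we determine the optimal depth up to a constant factor. For $N^{-0.99}\le\epsilon\le1/10$, it is

$$\Theta\left(\frac1\epsilon\Big(\frac{\log N}{\log\log N}\Big)^2\right).$$

The upper bound is attained by a network of width five, termed EG-Net, whose outputs are exactly feasible. The lower bound holds at every width, already for 0/1 matrices. For $\epsilon\ge N^{-0.49}$, the same expression is also the deterministic matrix-vector complexity of these LPs. This improves both the upper and the lower bound of Diakonikolas and Kornowski (2026) and closes the gap between them.

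## 1 Introduction

Learning to Optimize replaces parts of a hand-designed solver with trained models. For linear programming, the usual model is a GNN on the bipartite graph of variables and constraints. Chen et al. [6] proved that large GNNs can represent the solution mapping of LPs, and Qian et al. [18] showed that deep GNNs can simulate interior-point methods.

The networks used in practice are much smaller than these theorems require. Li et al. [11] addressed this discrepancy for packing and covering LPs by unrolling an algorithm of Awerbuch and Khandekar [2]. For an $n\times m$ packing LP, their GD-Net has constant width and depth $\tilde O(\ln^2(mA_{\max})\ln^2(nA_{\max})/\epsilon^5)$, and they proved a similar bound for covering. They also observed that depth $\Omega(\sqrt{\log n/\log\log n})$ is necessary. Faster iterative algorithms are now known, but their bounds still do not meet the lower bounds. This leaves the following question:

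*Exactly how many layers does a GNN need for packing and covering LPs, and can extra width reduce this number?*

### 1.1 Our contribution

We determine the number of layers up to a constant factor, jointly in the size and the accuracy, and show that constant width attains it (Theorems 3 and 4).

**Packing and covering LPs in normal form.** As in [2, 11], we consider the dual pair

$$\max\{\mathbf 1^Tx \mid Ax\le\mathbf 1,\ x\ge0\}\qquad\text{and}\qquad\min\{\mathbf 1^Ty\mid A^Ty\ge\mathbf 1,\ y\ge0\}.$$

Here $A\in\mathbb R^{n\times m}$ has no zero row or column, and every nonzero entry lies in $[1,A_{\max}]$. We allow $A_{\max}=\infty$. The common optimal value is $\mathrm{OPT}$. A solution is *$(1+\epsilon)$-approximate* if it is feasible and its value is within a factor $1+\epsilon$ of $\mathrm{OPT}$.

Let $N\ge16$ bound $m+n$, and let $\Delta\ge16$ bound the number of nonzero entries in each row and column. We write

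$$\ell(z)=\frac{\ln z}{\ln\ln z}.$$

**Our results.** We give a primal-dual algorithm (Theorem 1) and a width-five GNN that executes it exactly (Theorems 2 and 3). The depth is $O(\ell(\Delta)\,\ell(\Delta W)/\epsilon)$, where $W=\min\{A_{\max},8/\epsilon\}$. With one additional type of aggregator, the factor $W$ disappears.

We then prove that message-passing networks of any width need depth $\Omega(\ell(\Delta)^2/\epsilon)$, on instances with at most $\Delta/\epsilon$ nodes (Theorem 4). The same construction bounds every deterministic algorithm that accesses $A$ through matrix-vector products (Theorem 5). The table expresses earlier bounds in terms of $N$ and $\Delta$. Corollary 6 gives the ranges of $\epsilon$ for the last two rows.

| Measure | Upper bound | Lower bound |
|---|---|---|
| GNN depth [11] | $\tilde O(\log^4(NA_{\max})/\epsilon^5)$ | $\Omega(\sqrt{\ell(N)})$ |
| Distributed rounds [4, 9, 10] | $O(\log^2(\Delta A_{\max})/\epsilon^4)$ | $\Omega(\ell(\Delta))$ and $\Omega(1/\epsilon)$ |
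| Matrix-vector products [7] | $O(\log N\log(N/\epsilon)/\epsilon)$ | $\Omega(\log(1/\epsilon)/\epsilon)$ for $N=\mathrm{poly}(1/\epsilon)$ |
| **GNN depth, by degree** | $O(\ell(\Delta)^2/\epsilon)$ | $\Omega(\ell(\Delta)^2/\epsilon)$ |
| **GNN depth and products, by size** | $O(\ell(N)^2/\epsilon)$ | $\Omega(\ell(N)^2/\epsilon)$ |

Like the theorems of [11], these results concern expressive power in exact real arithmetic. We make no claim about training.

### 1.2 Related works

Luby and Nisan [14] initiated the study of parallel solvers for positive LPs, and distributed solvers followed [2, 4, 9, 13]. The iteration count was reduced to $\tilde O(1/\epsilon^3)$ in [1] and to $\tilde O(1/\epsilon^2)$ in [8, 15]. Li et al. [12] related GNNs to distributed LP algorithms and obtained average-case results at constant depth. With node identifiers and unbounded messages, $O(\log N/\epsilon)$ rounds suffice [10]. Theorem 4 shows that GNNs without identifiers cannot match this bound.

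The closest work is that of Diakonikolas and Kornowski [7], who reached the rate $1/\epsilon$ and also report a concurrent algorithm with this rate for packing. Their method solves an auxiliary optimization problem over simplices in each iteration. Ours is local, has closed-form updates, and has optimal logarithmic factors.

Several of our ingredients are known:

- The extragradient step is entropic mirror-prox [16], and switching off variables with large gradients is related to the truncation in [1].
- The pricing steps are in the spirit of parallel greedy covering [9, 14]. Growth factors of size $\log^{c}\Delta$ were used to save a $\log\log\Delta$ factor for vertex cover in [3].
- Hard instances built from biregular blocks appear in [10].
- Resisting oracles go back to [17]. From [7] we take the idea of adding rank-one terms, chosen from a box and orthogonal to past queries, to a nonnegative block matrix. The vertex argument we use to choose them is classical [5].

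The new elements are the pricing recursion with its interleaving, and the nested two-scale structure of the hard matrices.

## 2 Extragradient algorithm for packing and covering LPs

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\circ$ is the entrywise product, and $j\sim i$ means $A_{ij}>0$. Scalar functions, shifts and inequalities act entrywise. We put $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$ and call $(Ax)_i$ the *load* of constraint $i$.

---

**Algorithm 1: Extragradient with pricing**

**Input:** $A$ and $\epsilon\in(0,1]$.

**Parameters:**

$$W=\min\{A_{\max},8/\epsilon\},\qquad B=5+(\ln(\Delta W))^{1/3},\qquad h=\frac1{4B^2},\qquad J=\Big\lfloor\frac{\ln B}{h}\Big\rfloor,$$

$$S=\lceil\log_{B/2}(B^2\Delta^3W)\rceil,\qquad L=\ln(4B^2\Delta^3),\qquad E=\Big\lceil\frac{8L}{\epsilon Jh}\Big\rceil,\qquad T=EJh.$$

**Initialize** $p_j:=1/(\Delta\sum_iA_{ij})$ and $q_i:=\frac1\Delta\sum_{j\sim i}p_j$. Set $x:=p$, $y:=q$, $u:=0$, $v:=0$.

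**Repeat** the following phase $E$ times.

1. *Pricing steps.* For $s=1,\dots,S$:
   - if $s=1$, set $\lambda:=\frac1W\,q\circ\mathrm{clip}(Ax-4)$, and otherwise set $\lambda:=\frac12\lambda\circ Ax$;
   - set $x:=x\circ\exp(-A^T\lambda)$ and $v:=v+\lambda$.
2. *Extragradient steps.* Do $J$ times:
   - $\theta:=\mathrm{clip}(3-A^Ty)$;
   - $\tilde x:=x\circ\exp[h\theta\circ(1-A^Ty)]$ and $\tilde y:=y\circ\exp[h(A(\theta\circ x)-1)]$;
   - $x:=x\circ\exp[h\theta\circ(1-A^T\tilde y)]$ and $y:=y\circ\exp[h(A(\theta\circ\tilde x)-1)]$;
   - $u:=u+h\,\theta\circ\tilde x$ and $v:=v+h\tilde y$.

**Output:** $\hat x=u/(T+L)$ and $\hat y=v/(T-L)$.

---

The intuition comes from the potential function

$$\Phi=\|x\|+\|y\|+\|v\|-\|u\|.$$

It is conserved by the flow $\dot x=x\circ(1-A^Ty)$, $\dot y=y\circ(Ax-1)$, $\dot u=x$, $\dot v=y$, which we want to run for time about $(\ln\Delta)/\epsilon$. Extragradient steps do not increase $\Phi$ while the loads are below $B^2$, and loads need time $\ln B$ to grow from $B$ to $B^2$. The pricing steps bring the loads back to $B$, and the mass they remove from $x$ pays for almost all the prices. Both the number of phases and the length of a phase therefore save a factor $\ln B$.

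**Two variants.** The *quantile variant* sets $W=1$ and changes only the first price of each phase, to $\lambda_i:=\tau_i/\Delta$. Here $\tau_i=0$ if $(Ax)_i<4$, and otherwise

$$\tau_i=\max\Big\{\tau>0\ \Big|\ \sum_{j:\,A_{ij}\tau\le1}A_{ij}x_j\ge4\Big\}.$$

The *oracle variant* sets $\Delta=N$, $W=8/\epsilon$ and $q_i=\|p\|/N$. It accesses $A$ only through products with $A$ and $A^T$.

**Theorem 1.** *Algorithm 1 returns $(1+\epsilon)$-approximate packing and covering solutions in $E(S+J)=O(\ell(\Delta)\ell(\Delta W)/\epsilon)$ steps. The quantile variant does so in $O(\ell(\Delta)^2/\epsilon)$ steps. The oracle variant does so with $O(\ell(N)\ell(N/\epsilon)/\epsilon)$ matrix-vector products, for every nonnegative matrix without zero rows or columns.*

**Connection to GNN.** Place one node at each variable and each constraint, with an edge of weight $A_{ij}$ whenever $j\sim i$. In a *message-passing network*, all nodes on the same side start with the same feature. A layer updates first the constraints and then the variables. The new feature of a node is a function of its old feature and of the multiset of pairs (edge weight, neighbor's feature). Each node's output is a function of its final feature. These functions are shared by all nodes on a side and are otherwise arbitrary. Multiplication by $A$ or $A^T$ is the special case of weighted-sum aggregation.

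## 3 Design of EG-Net

EG-Net unrolls Algorithm 1. Like GD-Net [11], it uses Hadamard products and evaluates exponentials with the ELU activation. A single network solves both LPs.

**Activations.** Every exponent in Algorithm 1 is at most $1/4$ (Appendix A). We can therefore use the exact identities

$$\exp(t)=e\cdot(\mathrm{ELU}(t-1)+1)\quad(t\le1),\qquad\mathrm{clip}(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1).\tag{1}$$

**Architecture.** The network has variable features $H^t\in\mathbb R^{m\times5}$ and constraint features $Z^t\in\mathbb R^{n\times5}$.

- The initial features are linear in the normalizations $p$ and $q$. Computing these takes one weighted sum, one reciprocal and one unweighted sum over neighbors.
- Each layer sets $Z^{t+1}=f_t(Z^t,AH^t)$ and then $H^{t+1}=g_t(H^t,A^TZ^{t+1})$.
- The outputs are linear in the final features.

The maps $f_t$ and $g_t$ act row by row. Each is a constant-size composition of affine maps, products, ReLU and ELU.

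**Theorem 2.** *For every $\Delta$, $A_{\max}$ and $\epsilon\in(0,1]$, there is an EG-Net with $E(S+2J)$ layers whose outputs equal those of Algorithm 1 on all instances with these bounds. It has only four distinct layers, and hence $O(1)$ distinct parameters.*

Combining Theorems 1 and 2 gives the upper bound.

**Theorem 3.** *There is an EG-Net of width five and depth $O(\ell(\Delta)\ell(\Delta W)/\epsilon)$ that outputs $(1+\epsilon)$-approximate packing and covering solutions on every instance with bounds $\Delta$ and $A_{\max}$. If constraints may also aggregate the weighted quantile $\tau_i$, then depth $O(\ell(\Delta)^2/\epsilon)$ suffices for all coefficients.*

**Remark 1.** The normalizations can be replaced by constant input features. If $\Gamma=\Delta A_{\max}$ is finite, use $\Gamma$ in place of $\Delta$, with $W=1$, $p=\mathbf 1/\Gamma$ and $q=\mathbf 1/\Gamma^2$. The depth is then $O(\ell(\Gamma)^2/\epsilon)$, as verified at the end of Appendix A.

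## 4 Design of hard instances

Both lower bounds use one family of matrices. It consists of about $1/\epsilon$ gadgets in a row, and information needs about $\ell(\Delta)^2$ rounds to cross each gadget.

**Cuts and chains.** A *$\gamma$-cut* of a set $U$ is a vector that vanishes outside $U$, has entries in $[-\gamma,1]$, and has at least one entry equal to $1$. Its *core* is the set where it equals $1$. A *chain* on $U$ is a sequence that starts with a cut of $U$, and in which each later member is a cut of the preceding core.

**The matrices.** Fix integers $k\ge2$ and $G\ge1$, and put $R=Gk^2$.

The columns form disjoint groups $X_1,\dots,X_G$, one per gadget, with indicator vectors $\chi_1,\dots,\chi_G$. Gadget indices are cyclic, so $\chi_{G+1}=\chi_1$. Group $X_g$ carries a chain $\phi_{(g-1)k^2+1},\dots,\phi_{gk^2}$. Here $\phi_r$ is a $(1/k)$-cut if $r\equiv1\pmod k$, and a $(k-1)$-cut otherwise.

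There are $Gk$ *stages* $s=0,\dots,Gk-1$, and stage $s$ belongs to gadget $\lfloor s/k\rfloor+1$. It has its own group of rows $Y_s$, which carries a chain $\psi_{sk+1},\dots,\psi_{sk+k}$ of $(1/k^2)$-cuts. Put $c_s=1/4$ if $s$ is the last stage of its gadget, and $c_s=k/4$ otherwise.

The matrix $K$ has the $G+1$ *single rows* $\chi_1^T,\dots,\chi_G^T$ and $(2\chi_1-\phi_1)^T$. For each stage $s$, in gadget $g$, and each $i\in Y_s$, it also has the row

$$K_i=\tfrac12(\chi_g+\chi_{g+1})^T+c_s\sum_{r=sk+1}^{sk+k}\psi_r(i)\,(\phi_r-\phi_{r+1})^T.\tag{2}$$

Setting $\phi_{R+1}=\phi_R$ defines $K^{\rm pack}$, and setting $\phi_{R+1}=0$ defines $K^{\rm cov}$.

Appendix C shows that these matrices are nonnegative. It also shows that a near-optimal packing for $K^{\rm pack}$ cannot be orthogonal to $\phi_R$, and that a near-optimal covering for $K^{\rm cov}$ cannot be orthogonal to $\psi_R$. For suitable chains, each round reveals only one more cut on each side. This gives the next two theorems.

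**Theorem 4.** *Let $\Delta\ge2^{16}$ and $0<\epsilon\le1/10$. There is a packing LP with a 0/1 matrix, degrees at most $\Delta$ and $m+n\le\Delta/\epsilon$, on which every message-passing network that outputs a $(1+\epsilon)$-approximate solution has depth $\Omega(\ell(\Delta)^2/\epsilon)$. The same holds for covering LPs.*

The network may be tailored to the instance, so global readouts and virtual nodes do not help.

**Theorem 5.** *Let $M\ge2^{16}$ and $0<\epsilon\le1/10$. There are dimensions with $m+n\le M/\epsilon^2$ for which the following holds. Suppose a deterministic algorithm accesses $A$ only through products with $A$ and $A^T$, and returns a $(1+\epsilon)$-approximate packing solution for every nonnegative $n\times m$ matrix without zero rows or columns. Then it uses $\Omega(\ell(M)^2/\epsilon)$ products in the worst case. The same holds for covering.*

Theorem 5 bounds depth times width for networks that access $A$ only by weighted sums, even when they have node identifiers and arbitrary global operations.

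**Corollary 6.** *Let $0<\epsilon\le1/10$, fix $\delta\in(0,1/2)$, and let $\Delta$ and $N$ be sufficiently large. The following hold for packing and for covering.*

1. *The optimal depth over instances with degrees at most $\Delta$ is $\Theta(\ell(\Delta)^2/\epsilon)$.*
2. *If $\epsilon\ge N^{-1+\delta}$, the optimal depth over instances with $m+n\le N$ is $\Theta_\delta(\ell(N)^2/\epsilon)$. EG-Net attains it without quantiles.*
3. *If $\epsilon\ge N^{-1/2+\delta}$, the deterministic matrix-vector complexity over nonnegative matrices with $m+n\le N$ is $\Theta_\delta(\ell(N)^2/\epsilon)$.*

*Proof.* Part 1 is Theorems 3 and 4. For the upper bounds in parts 2 and 3, use Theorems 3 and 1 with $\Delta=N$ and $W\le8N$. For the lower bounds, use Theorems 4 and 5 with $\Delta=M=N^\delta$. ∎

## 5 Conclusion

We determined the depth that GNNs need for packing and covering LPs, showed that width five attains it, and obtained the same tight bound for deterministic matrix-vector algorithms. Three directions remain: (1) whether sum aggregation alone attains depth $O(\ell(\Delta)^2/\epsilon)$ when $A_{\max}$ and $1/\epsilon$ are both superpolynomial in $\Delta$; (2) whether Theorem 5 extends to randomized algorithms; (3) how EG-Net performs when its parameters are learned.

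## A Proof of Theorem 1

The analysis uses the initialization only through the following lemma.

**Lemma 1.** *The vectors $p$ and $q$ are positive and satisfy:*

*(a) $Ap\le1$ and $\|q\|\le\|p\|\le\mathrm{OPT}$.*

*(b) If $x\ge0$ and $Ax\le B^2$, then $x\le B^2\Delta^2p$, and $\sum_{j\sim i}x_j\le B^2\Delta^3q_i$ for all $i$.*

*(c) Either $W=8/\epsilon$ or $A^Tq\le W$.*

*Proof.* (a) Each $A_{ij}p_j$ is at most $1/\Delta$, so $p$ is feasible. Each $p_j$ contributes to at most $\Delta$ entries of $q$, so $\|q\|\le\|p\|$.

(b) Summing $A_{ij}x_j\le B^2$ over the neighbors of $j$ gives $x_j\sum_iA_{ij}\le B^2\Delta$, which is the first claim. Summing the first claim over $j\sim i$ gives the second.

(c) The normal form gives $p_j\le1/\Delta$. Hence $q_i\le1/\Delta$ and $A^Tq\le A_{\max}$. ∎

**Lemma 2 (pricing).** *Suppose a phase starts at $x^0$ with $Ax^0\le B^2$. Let $\lambda^s$ and $x^s$ be the vectors after pricing step $s$. Then*

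$$Ax^S\le B\qquad\text{and}\qquad\sum_{s=1}^S\|\lambda^s\|\le\|x^0\|-\|x^S\|+\frac\epsilon8\mathrm{OPT}.$$

*Proof.* Suppose $(Ax^S)_i>B$. Loads only decrease during pricing, so $(Ax^s)_i>B\ge5$ for every $s$. Thus $\lambda_i^1=q_i/W$, and each later step multiplies this price by more than $B/2$. Therefore

$$\lambda_i^S(Ax^S)_i>\frac{q_i}W\Big(\frac B2\Big)^S\ge B^2\Delta^3q_i.$$

On the other hand, $x_j^S\le x_j^0e^{-A_{ij}\lambda_i^S}$ and $te^{-t}\le1$. Hence $\lambda_i^S(Ax^S)_i\le\sum_{j\sim i}x_j^0$, contradicting Lemma 1(b).

For the second claim, fix $1\le s<S$ and put $t=A^T\lambda^s$. Since $t_je^{-t_j}\le1-e^{-t_j}$,

$$\|\lambda^{s+1}\|=\tfrac12(\lambda^s)^TAx^s=\tfrac12\sum_jx_j^{s-1}t_je^{-t_j}\le\tfrac12\big(\|x^{s-1}\|-\|x^s\|\big).$$

So $\sum_{s\ge2}\|\lambda^s\|\le\frac12(\|x^0\|-\|x^S\|)$.

It remains to bound $\|\lambda^1\|$. If $W=8/\epsilon$, then $\|\lambda^1\|\le\epsilon\,\mathrm{OPT}/8$ by Lemma 1(a). Otherwise $A^T\lambda^1\le1$ by Lemma 1(c). We have $1-e^{-t}\ge t/2$ on $[0,1]$, and $\lambda^1$ is supported on constraints of load at least $4$. Hence

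$$\|x^0\|-\|x^S\|\ge\|x^0\|-\|x^1\|\ge\tfrac12(\lambda^1)^TAx^0\ge2\|\lambda^1\|.$$

The claim follows in both cases. ∎

**Lemma 3 (extragradient).** *Suppose an extragradient step starts at $x,y>0$ with $Ax\le e^{-h}B^2$, and ends at $x^+,y^+$. Then all its exponents lie in $[-1/4,1/4]$, and:*

*(a) $x\circ\exp[h(1-A^T\tilde y)]\le x^+\le e^hx$.*

*(b) $y_i^+\le\max\{y_i,e^Lq_i\}$ for all $i$.*

*(c) The step does not increase $\Phi$.*

*Proof.* Write $z=(x,y)$, $(\tilde x,\tilde y)=z\circ e^a$ and $(x^+,y^+)=z\circ e^b$. We index variable coordinates by $j$ and constraint coordinates by $i$.

Clearly $a_j,b_j\le h$, so $A\tilde x\le B^2$. It follows that $a_i,b_i\in[-h,hB^2]\subseteq[-1/4,1/4]$. If $\theta_j>0$, then $(A^Ty)_j<3$ and $(A^T\tilde y)_j<3e^{1/4}<4$. Thus $a_j,b_j\in[-3h,h]$ for all $j$, and

$$\theta_j(A^Ty)_j\le3.\tag{3}$$

(a) The upper bound is $b_j\le h$. The lower bound is an equality when $\theta_j=1$. If $\theta_j<1$, then $(A^T\tilde y)_j\ge2e^{-h}>1$, and multiplying the negative number $1-(A^T\tilde y)_j$ by $\theta_j$ increases it.

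(b) If $y_i^+>y_i$, then $(A(\theta\circ\tilde x))_i>1$. By (3) and Lemma 1(b),

$$y_i<\sum_{j\sim i}\theta_jA_{ij}y_i\,\tilde x_j\le3\sum_{j\sim i}\tilde x_j\le3B^2\Delta^3q_i.$$

So $y_i^+\le e^{1/4}y_i\le4B^2\Delta^3q_i=e^Lq_i$.

(c) Let $w$ range over all coordinates. The bilinear terms cancel in

$$\sum_wz_we^{a_w}b_w=h\|\theta\circ\tilde x\|-h\|\tilde y\|.$$

Hence the change in $\Phi$ is $\sum_wz_w(e^{b_w}-1-b_we^{a_w})$. For $\alpha,\beta\in[-1/4,1/4]$, Taylor's theorem gives

$$e^\beta-1-\beta e^\alpha=\big[e^\beta-e^\alpha-(\beta-\alpha)e^\alpha\big]-\big[1-e^\alpha+\alpha e^\alpha\big]\le(\beta-\alpha)^2-\frac{\alpha^2}4.$$

We also have $(e^\alpha-1)^2\le2\alpha^2$. By Cauchy–Schwarz, (3) and $Ax\le B^2$,

$$(b_j-a_j)^2=h^2\theta_j^2\Big(\sum_iA_{ij}y_i(e^{a_i}-1)\Big)^2\le6h^2\sum_iA_{ij}y_ia_i^2,$$

$$(b_i-a_i)^2=h^2\Big(\sum_jA_{ij}\theta_jx_j(e^{a_j}-1)\Big)^2\le2h^2B^2\sum_jA_{ij}\theta_jx_ja_j^2.$$

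Multiply these by $x_j$ and $y_i$ respectively, and sum. Using $Ax\le B^2$ and (3) again,

$$\sum_wz_w(b_w-a_w)^2\le6h^2B^2\sum_wz_wa_w^2\le\tfrac14\sum_wz_wa_w^2.$$

So the change in $\Phi$ is at most zero. ∎

*Proof of Theorem 1.* The first phase starts with $Ax\le1$. If a phase starts with $Ax\le B^2$, pricing gives $Ax\le B$. By Lemma 3(a), after $t\le J$ extragradient steps we have $Ax\le Be^{th}\le B^2$. By induction, the hypotheses of Lemmas 2 and 3 always hold.

*Feasibility.* At termination, the update rules and Lemmas 1(b), 3(a) and 3(b) give

$$p\circ\exp(T-A^Tv)\le x\le e^Lp,\qquad q\circ\exp(Au-T)=y\le e^Lq.$$

Hence $A^Tv\ge T-L>0$ and $Au\le T+L$, so both outputs are feasible.

*Approximation.* Initially $\Phi\le2\,\mathrm{OPT}$, and each phase adds at most $\epsilon\,\mathrm{OPT}/8$. We have $E\le T$ because $Jh\ge\ln B-h\ge1$. We also have $2\le L\le\epsilon T/8$. Therefore

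$$\|v\|\le\|u\|+\Big(2+\frac{\epsilon E}8\Big)\mathrm{OPT}\le\|u\|+\frac{\epsilon T}4\|\hat y\|.$$

Dividing by $T$ gives $(1-3\epsilon/8)\|\hat y\|\le(1+\epsilon/8)\|\hat x\|$. Since $\epsilon\le1$, this implies $\|\hat y\|\le(1+\epsilon)\|\hat x\|$. As $\|\hat x\|\le\mathrm{OPT}\le\|\hat y\|$, both outputs are $(1+\epsilon)$-approximate.

*Number of steps.* Both $Jh$ and $\ln(B/2)$ are at least $\frac12\ln B$, and $\ln B\ge\frac13\ln\ln(\Delta W)$. Thus $E=O(\ell(\Delta)/\epsilon)$ and $S=O(\ell(\Delta W))$. Also $J\le4B^2\ln B=O(\ell(\Delta W))$.

*Quantile variant.* Only the two places where Lemma 2 uses $\lambda^1$ need to be checked.

For the cost, put $t_j=\sum_{i:\,A_{ij}\tau_i\le1}A_{ij}\lambda_i^1$. Then $t_j\le\min\{1,(A^T\lambda^1)_j\}$, so the definition of $\tau_i$ gives

$$\|x^0\|-\|x^1\|\ge\tfrac12\sum_jx_j^0t_j\ge2\|\lambda^1\|.$$

For the load, suppose $(Ax^S)_i>B$. Then $\tau_i>0$ and $\lambda_i^S\ge(\tau_i/\Delta)(B/2)^{S-1}\ge2B\tau_i$. The variables with $A_{ij}\tau_i\ge1$ contribute at most $B^2e^{-2B}\le1$ to $(Ax^S)_i$. By maximality of $\tau_i$, the others contribute less than $4$. This contradicts $B\ge5$.

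*Oracle variant.* Each $q_i$ is at least its value in Algorithm 1 with $\Delta=N$, and $\|q\|\le\|p\|$ still holds. So Lemma 1(a) and (b) hold. Part (c), the only place where the normal form was used, holds because $W=8/\epsilon$. The initialization and each step take $O(1)$ products. ∎

For Remark 1, it suffices to check Lemma 1 with $\Gamma$ in place of $\Delta$. Parts (a) and (c) hold because all row and column sums are at most $\Gamma$ and $n\le m\Delta$. Part (b) holds because $\sum_{j\sim i}x_j\le(Ax)_i$ in normal form.

## B Proof of Theorem 2

*Proof.* The variable channels store $(x,u,\theta,\theta\circ x,\theta\circ\tilde x)$, and the constraint channels store $(q,y,v,\lambda,\tilde y)$.

A pricing step takes one layer. The constraints receive $Ax$ and update $\lambda$ and $v$. The variables then receive $A^T\lambda$ and update $x$. There is one type of layer for $s=1$ and one for $s>1$.

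An extragradient step takes two layers. In the first, the constraints keep their features, and the variables receive $A^Ty$ and compute $\theta$, $\theta\circ x$ and $\theta\circ\tilde x$. In the second, the constraints receive $A(\theta\circ x)$ and $A(\theta\circ\tilde x)$, compute $\tilde y$, and update $y$ and $v$. The variables then receive $A^T\tilde y$ and update $x$ and $u$.

Pricing exponents are nonpositive, and the other exponents are at most $1/4$ by Lemma 3. So (1) implements every update exactly. The output maps rescale $u$ and $v$. ∎

## C Properties of the hard instances

**Lemma 4.** *For any choice of the chains in Section 4:*

*(a) Both matrices have entries in $[0,k^2]$ and no zero row or column.*

*(b) $\mathrm{OPT}(K^{\rm pack})=G$, and every feasible packing $\xi\perp\phi_R$ for $K^{\rm pack}$ has $\|\xi\|\le G-1/10$.*

*(c) $\mathrm{OPT}(K^{\rm cov})\le G-1/10$, and every feasible covering $\zeta\perp\psi_R$ for $K^{\rm cov}$ has $\|\zeta\|\ge G$.*

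*Proof.* *Entries.* The single rows have entries in $[0,2+1/k]$. Fix a stage $s$ in gadget $g$, put $a=sk+1$, and define $\sigma_t=c_s(\phi_a-\phi_{a+t})$ for $0\le t\le k$. These vectors are supported on $X_g\cup X_{g+1}$. Every $\phi_r$ has entries in $[1-k,1]$, so

$$\sigma_t\le k^2/4\qquad\text{and}\qquad|\sigma_{t+1}-\sigma_t|\le k^2/4.$$

We claim that $\sigma_t\ge-1/4$, which is trivial for $t=0$. If $\phi_{a+t}$ is zero or is a later member of the chain of $\phi_a$, it vanishes off the core of $\phi_a$. Then $\phi_a-\phi_{a+t}\ge-1/k$, while $c_s\le k/4$. In the remaining case, $\phi_{a+t}$ belongs to the next gadget. Then the supports are disjoint, so $\phi_a-\phi_{a+t}\ge-1$, while $c_s=1/4$. This proves the claim.

For $i\in Y_s$, the sequence $\psi_a(i),\dots,\psi_{a+k-1}(i)$ consists of $t$ ones, then one value $w\in[-1/k^2,1]$, then zeros, for some $t<k$. So (2) becomes

$$K_i^T=\tfrac12(\chi_g+\chi_{g+1})+\sigma_t+w(\sigma_{t+1}-\sigma_t).$$

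If $w\ge0$, the last two terms form a convex combination of $\sigma_t$ and $\sigma_{t+1}$. If $w<0$, the last term has entries of absolute value at most $1/4$. In both cases their sum lies in $[-1/2,(k^2+1)/4]$. The first term lies in $[1/2,1]$ on $X_g\cup X_{g+1}$, so $0\le K_i\le k^2$.

*A planted vector.* Let $\xi^*$ put unit mass on one column in the last core of each $X_g$. Then $\|\xi^*\|=G$, and $\chi_g^T\xi^*=\phi_r^T\xi^*=1$ for all $g$ and all $r\le R$. Hence

$$K^{\rm pack}\xi^*=\mathbf 1,\qquad K^{\rm cov}\xi^*=\mathbf 1+\tfrac14\psi_R.$$

In particular, no row is zero. The rows $\chi_g^T$ show that no column is zero and that $\mathrm{OPT}\le G$. Thus $\mathrm{OPT}(K^{\rm pack})=G$. A feasible covering $\zeta\perp\psi_R$ satisfies $G\le\zeta^TK^{\rm cov}\xi^*=\|\zeta\|$.

*The gap.* Let $\xi$ be a feasible packing for either matrix, with $\phi_{R+1}^T\xi=0$. Put $d_g=1-\chi_g^T\xi\ge0$. The row $(2\chi_1-\phi_1)^T$ gives $\phi_1^T\xi\ge1-2d_1$. A row in the last core of $Y_s$ gives

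$$(\phi_{sk+1}-\phi_{sk+k+1})^T\xi\le\frac{d_g+d_{g+1}}{2c_s}.$$

Within one gadget, $\sum_s1/c_s=4(k-1)/k+4\le8$. Summing over all stages therefore yields

$$1-2d_1\le(\phi_1-\phi_{R+1})^T\xi\le8\sum_gd_g.$$

So $\sum_gd_g\ge1/10$, that is, $\|\xi\|\le G-1/10$. The condition $\phi_{R+1}^T\xi=0$ means $\xi\perp\phi_R$ for $K^{\rm pack}$, and it always holds for $K^{\rm cov}$. ∎

**Choice of parameters.** Given $M\ge2^{16}$ and $\epsilon\le1/10$, let $k\ge2$ be the largest integer with $k^{8k}\le M$, and let $G=\lfloor1/(10\epsilon)\rfloor$. Then $8(k+1)\ln(k+1)>\ln M$ and $k+1\le\ln M$, so $k+1>\ell(M)/8$. Consequently

$$R=\Omega(\ell(M)^2/\epsilon)\qquad\text{and}\qquad\frac G{G-1/10}>1+\epsilon.\tag{4}$$

## D Proof of Theorem 4

*Proof.* Choose $k$ and $G$ as above, with $M=\Delta$.

*The chains.* Take $|X_g|=(k^2+k)^k$ and $|Y_s|=(k^2+1)^k$. Each cut of a set will sum to zero and be constant on the rest of that set outside its core. It therefore suffices to give the sizes of the cores.

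Divide each column chain into $k$ runs of $k$ cuts. If a run begins with a set of size $(k^2+k)w$, its cores have sizes $kw,(k-1)w,\dots,w$. The negative values of these cuts are $-1/k$ and then $-(k-1),\dots,-1$. In a row chain, each core is a $1/(k^2+1)$ fraction of the preceding set, so the negative value is $-1/k^2$. These are valid chains, and all entries of $4k^3K$ are integers.

*A 0/1 matrix.* Let $D=4k^5$. Form $A$ by replacing each entry $K_{ij}$ with a $D\times D$ circulant 0/1 block having $4k^3K_{ij}$ ones in each row and column. Lemma 4(a) makes this possible.

Associate with a vector $\xi$ the vector that equals $\xi_j/(4k^3)$ on all copies of $j$. For both packing and covering, this correspondence preserves feasibility in both directions and multiplies values by $k^2$. Applying it to an optimal primal-dual pair gives $\mathrm{OPT}(A)=k^2\,\mathrm{OPT}(K)$.

Let $U=(k^2+k)^k\le k^{3k}$. A row of $K$ has at most $2U$ nonzero entries, and a column has at most $2+2kU$. The total number of rows and columns is at most $G((k+1)U+2)$. Since

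$$3kUD\le12k^{3k+6}\le k^{8k}\le\Delta,$$

the matrix $A$ has degrees at most $\Delta$, and $m+n\le G\Delta\le\Delta/\epsilon$.

*Indistinguishable nodes.* For $0\le r<R$, partition the columns of $K$ according to the values of $\chi_1,\dots,\chi_G,\phi_1,\dots,\phi_r$, and call this partition $\mathcal P_r$. Define a partition $\mathcal Q_r$ of the rows by making each single row a cell and splitting each $Y_s$ according to the values of $\psi_1,\dots,\psi_r$.

For $r'>r$, the vector $\phi_{r'}$ sums to zero and is supported in one cell of $\mathcal P_r$. It is therefore orthogonal to every vector that is constant on the cells of $\mathcal P_r$. The same holds for $\psi_{r'}$ and $\mathcal Q_r$. By (2):

- For $C\in\mathcal P_r$, the vector $K\mathbf 1_C$ is constant on the cells of $\mathcal Q_r$.
- For $C\in\mathcal Q_r$ and $r\le R-2$, the vector $K^T\mathbf 1_C$ is constant on the cells of $\mathcal P_{r+1}$.

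Extend the partitions to the nodes of $A$ by placing all copies of a row or column in its cell. We show by induction that, after $r<R$ layers, the features are constant on the cells of $\mathcal P_r$ and $\mathcal Q_r$. This holds for $r=0$.

Suppose it holds for some $r\le R-2$. A copy of row $i$ has exactly $4k^3(K\mathbf 1_C)_i$ neighbors in the cell $C\in\mathcal P_r$, and all edge weights are $1$. By the first property, constraints in one cell of $\mathcal Q_r$ receive the same multiset, so their new features agree. By the second property, variables in one cell of $\mathcal P_{r+1}$ then receive the same multiset, so their new features agree too. Since $\mathcal Q_{r+1}$ refines $\mathcal Q_r$, the induction is complete.

Thus the variable output of a network of depth less than $R$ corresponds to a vector $\xi\perp\phi_R$, and its constraint output corresponds to a vector $\zeta\perp\psi_R$. Use $K^{\rm pack}$ for packing and $K^{\rm cov}$ for covering. By Lemma 4 and (4), the output is not $(1+\epsilon)$-approximate. ∎

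## E Proof of Theorem 5

*Proof.* Choose $k$ and $G$ as in Appendix C, and give every group $X_g$ and $Y_s$ the size $2Rk^{4k+2}$. Then

$$m+n=2G^2(k+1)k^{4k+4}+G+1\le G^2k^{8k}\le M/\epsilon^2.$$

*Choosing a cut.* Suppose we are given a set $U$, a number $\gamma>0$ and at most $R-1$ vectors. Consider the polytope of all $f\in[-\gamma,1]^U$ that sum to zero and, when extended by zero, are orthogonal to those vectors. It contains $0$, so it has a vertex $f$. There are at most $R$ equations, so at most $R$ coordinates of $f$ lie strictly between $-\gamma$ and $1$. If $z$ coordinates equal $1$, then at most $z+R$ coordinates exceed $-\gamma$, and $0=\sum_jf_j\le(1+\gamma)(z+R)-\gamma|U|$. Hence

$$z\ge\frac\gamma{1+\gamma}|U|-R.$$

Along a column chain, the factors $\gamma/(1+\gamma)$ have product

$$(k+1)^{-k}(1-1/k)^{k(k-1)}\ge(3k+3)^{-k}\ge k^{-4k}.$$

Along a row chain, their product is $(k^2+1)^{-k}\ge k^{-4k}$. A chain has at most $k^2$ cuts. So if all cuts are chosen in this way, every core has at least $2Rk^2-Rk^2>0$ elements, and the chains are valid.

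*The adversary.* Suppose the algorithm uses at most $R-2$ products. Padding with zero vectors, we may assume that in each round $r=1,\dots,R-2$ it submits a pair $(\xi_r,\zeta_r)$ and receives $K\xi_r$ and $K^T\zeta_r$. We regard its output as part of a final pair $(\xi_{R-1},\zeta_{R-1})$, which needs no answer.

The adversary first chooses $\phi_1$. On seeing the pair of round $r\le R-1$, it uses the construction above to choose

$$\phi_{r+1}\perp\xi_1,\dots,\xi_r\qquad\text{and}\qquad\psi_r\perp\zeta_1,\dots,\zeta_r.$$

It answers with the matrix obtained from (2) by omitting all summands of index greater than $r$. This matrix involves only cuts that have already been chosen. At the end, it chooses $\psi_R\perp\zeta_1,\dots,\zeta_{R-1}$.

Consider an omitted summand, of index $r'>r$. Both $\phi_{r'}$ and $\phi_{r'+1}$ are orthogonal to $\xi_r$, under either convention for $\phi_{R+1}$. Also $\psi_{r'}$ is orthogonal to $\zeta_r$. So all answers are correct for both completed matrices $K^{\rm pack}$ and $K^{\rm cov}$.

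A packing output is orthogonal to $\phi_R$, and a covering output is orthogonal to $\psi_R$. By Lemma 4 and (4), the algorithm fails on $K^{\rm pack}$ in the first case and on $K^{\rm cov}$ in the second. It therefore needs at least $R-1=\Omega(\ell(M)^2/\epsilon)$ products. ∎
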